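# Better surrogates can make long-term quantile treatment effects harder to estimate

Claude

*Autonomous unpublished manuscript*

## Abstract

When a randomized trial records only a short-term surrogate, quantile treatment effects on the long-term outcome can be estimated with the help of external data. We ask how the difficulty of this problem depends on the noise level $\sigma$ left in the outcome given the surrogate and covariates. We assume two samples of size $n$, known randomization probabilities, overlap, and marginal outcome distribution functions that are $s$-smooth with positive density near the quantile. Suppose that the conditional outcome law is learned with root-mean-square Wasserstein error $\delta$, and the transport weight with root-mean-square error $\epsilon$. The structure-agnostic minimax rate is then

$$n^{-1/2}+\min\Big\{\frac{\epsilon\delta}{\sigma},\ \frac{\delta}{\sqrt\sigma},\ \epsilon\delta^{1/3},\ (\epsilon\delta)^{s/(s+1)},\ \delta^{2s/(2s+1)}\Big\}.$$

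This rate can deteriorate polynomially as the surrogate improves. The usual doubly robust estimator can miss it, while a kernel-smoothed version attains it. We also find the minimax rate over $L^2$ smoothness classes in dimension $d\ge2$, when the external law of the surrogate and covariates is known, the outcome smoothness is at most one, and both nuisance smoothness indices are below $d/2$. There, once $\sigma$ may be arbitrarily small, root-$n$ estimation needs strictly more smoothness for quantile effects than for average effects.

## 1 Introduction

Many clinical trials end before the outcome of real interest can be measured. They record a short-term surrogate, and its relation to the long-term outcome is learned from an external source such as a registry (Athey et al., 2025; Kallus and Mao, 2025). Liu, Zhou, Wu and Guo (2026), henceforth LZWG, extend this strategy from the average treatment effect (ATE) to the quantile treatment effect (QTE). Their estimator minimizes a debiased check loss, and it is efficient when the nuisance functions are learned faster than $n^{-1/4}$.

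Surrogates are chosen to predict the outcome well. In the simulation of LZWG, the surrogate and covariates explain $51/52$ of the outcome variance within each trial arm. The theory, however, is not uniform over good surrogates. It bounds the conditional outcome density and measures learning error in total variation. For a perfect surrogate, meaning one that determines the outcome together with the covariates, there is no conditional density. The total variation error is then one wherever the prediction is not exact.

This raises the question of whether such conditions are a convenience of the proof or whether a better surrogate really makes the problem harder. For the ATE, the doubly robust bias is at most the product of the regression and weight errors at every noise level. We show that quantiles behave differently. With a good surrogate, only patients whose predicted outcome is near the quantile matter, and both learners can concentrate their errors on this small group.

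Existing doubly robust QTE theory places rate conditions on the fitted conditional distribution function; see Kallus, Mao and Uehara (2024), Wang (2026), and Liu, Liu, Sasaki and Zhang (2026). Zhang, Liu and Zhang (2026) show that higher-order QTE estimators match ATE rates under Hölder conditions on that function. In the structure-agnostic framework of Balakrishnan, Kennedy and Wasserman (2023), only the learners' error levels are assumed known. Jin and Syrgkanis (2025) prove that first-order debiasing is optimal there for a large class of linear functionals. Bonvini et al. (2024) improve on it for the ATE under additional smoothness. To our knowledge, the dependence of the optimal QTE rate on the noise level has not been determined.

This paper has three main results.

1. We determine the structure-agnostic minimax rate at every noise level. The lower bound holds even for additive noise of known law, and includes perfect surrogates.
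2. We show that the estimator of LZWG can be polynomially suboptimal and that smoothing its loss attains the optimal rate. We also give a necessary and sufficient condition for efficient estimation. For a perfect surrogate, equal learning errors and $s>1$, the exponent $1/4$ in the usual rule becomes $\min\{3/8,(s+1)/(4s)\}$.
3. We show that no choice of learners removes the phenomenon. Consider outcome smoothness $\beta\le1$ and weight smoothness $\gamma$, both in the $L^2$ sense and below $d/2$, with $d\ge2$ and a known external design. The ATE is root-$n$ estimable when $\beta+\gamma\ge d/2$. The QTE is root-$n$ estimable uniformly over noise levels if and only if $\frac23\beta+\gamma\ge\frac d2$ or $\beta+\gamma\ge\frac{s+1}{2s+1}d$.

Several tools are borrowed. Convolution smoothing of the check loss is studied by Fernandes, Guerre and Horta (2021), and Takeishi, Ding and He (2026) use it in prediction-powered inference. The exponent $2/3$ for perturbed indicators is due to Avikainen (2009). Smoothed indicators and telescoping sums appear in multilevel Monte Carlo (Giles, Nagapetyan and Ritter, 2015). Projection U-statistics and random-sign lower bounds follow Robins et al. (2008, 2009).

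Section 2 sets out the model and Section 3 states the lower bound. Section 4 treats estimation and inference, Section 5 treats smoothness classes, and Section 6 concludes. Proofs are in the Appendix.

## 2 Preliminaries

Let $T\in\{0,1\}$ be the treatment, $X$ the covariates, $S$ the surrogate and $Y$ the long-term outcome. Write $Z=(S,X)$. We observe $n$ i.i.d. copies of $(T,Z)$ from the trial ($G=1$). Independently, we observe $n$ i.i.d. copies of $(T',Z',Y')$ from the external population ($G=0$). Let $O_i$ pair the $i$th observations of the two samples. The probabilities $e_t(X)=\Pr(T=t\mid X,G=1)$ are known.

We keep the identifying conditions of LZWG, namely $T\perp(Y(t),S(t))\mid X,G=1$ and $G\perp Y(t)\mid S(t),X,T$. Define

$$P_t(\cdot)=\Pr(Z'\in\cdot,\ T'=t),\qquad Q_t(\cdot)=\mathbb E\Big[\frac{1\{Z\in\cdot,\ T=t\}}{e_t(X)}\Big],\qquad \alpha_t=\frac{dQ_t}{dP_t},$$

$$F_t(y\mid z)=\Pr(Y'\le y\mid Z'=z,T'=t),\qquad m_t(X,y)=\mathbb E[F_t(y\mid Z)\mid X,T=t].$$

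The distribution function of $Y(t)$ in the trial population is $H_t(y)=\int F_t(y\mid z)\,dQ_t(z)$. For fixed $\tau\in(0,1)$, let $q_\tau^t$ be its $\tau$-quantile. The target is $\Delta_\tau=q_\tau^1-q_\tau^0$.

Fix $L\ge1$ and $s\ge1$. Each assumption is imposed for $t=0,1$.

**Assumption 2.1 (Positivity).** $e_t\ge1/L$ and $1/L\le\alpha_t\le L$.

**Assumption 2.2 (Marginal regularity).** $|q_\tau^t|\le1/2$. On $[-3,3]$, $H_t$ has a density with values in $[1/L,L]$. Its derivatives up to order $\lceil s\rceil-1$ are bounded there by $L$, and the last of them is Hölder with exponent $s-\lceil s\rceil+1$ and constant $L$.

The intervals in Assumption 2.2 fix the location and scale. The assumption concerns the marginal law only, so it is compatible with a perfect surrogate.

**Assumption 2.3 (Noise level).** Let $\sigma\in[0,1]$. If $\sigma>0$, each $F_t(\cdot\mid z)$ has a density bounded by $1/\sigma$. If $\sigma=0$, there is no restriction.

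The leading example is the location model

$$Y'=h_{T'}(Z')+\sigma U,\qquad U\sim\mathrm{Unif}[-1,1]\ \text{independent of }(T',Z').\tag{1}$$

Let $W_p$ be the $p$-Wasserstein distance, which is the $L^p(0,1)$ distance between quantile functions. Put $W=W_\infty$ if $\sigma>0$ and $W=W_2$ if $\sigma=0$.

**Assumption 2.4 (Learning errors).** Nonrandom fits $\hat\eta=(\hat F_t,\hat m_t,\hat\alpha_t)_{t=0,1}$ of $\eta=(F_t,m_t,\alpha_t)_{t=0,1}$ are given. The functions $\hat F_t(\cdot\mid z)$ and $\hat m_t(x,\cdot)$ are distribution functions, and $0\le\hat\alpha_t\le L$. For given $\delta,\epsilon\in(0,1]$,

$$\big\|W\{F_t(\cdot\mid z),\hat F_t(\cdot\mid z)\}\big\|_{P_t,2}\le\delta,\qquad \|\hat\alpha_t-\alpha_t\|_{P_t,2}\le\epsilon.$$

Nonrandom fits correspond to conditioning on independent training data. If the truth and the fit both have the form (1), the first condition is simply $\|\hat h_t-h_t\|_{P_t,2}\le\delta$. Two means differ by at most $W$, so the doubly robust ATE estimator has bias at most $2\epsilon\delta$ for every $\sigma$.

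Let $\mathcal M(\hat\eta)$ be the set of laws satisfying Assumptions 2.1–2.4. Let $\mathcal M_{\rm loc}(\hat\eta)$ be the subset that also satisfies (1). Constants in $\lesssim$ and $\asymp$ never depend on $n,\sigma,\epsilon,\delta$, the bandwidth or $\hat\eta$. All lower bounds assume that $L$ exceeds a constant depending only on $\tau$, $s$ and, in Section 5, $(\beta,\gamma,d)$.

## 3 Minimax Lower Bound

Define the decreasing function

$$A(\lambda)=\min\{\delta/\sqrt\lambda,\ \epsilon\delta/\lambda\}.$$

Let $\bar\lambda=\min\{\delta^{2/(2s+1)},(\epsilon\delta)^{1/(s+1)}\}$, which solves $A(\lambda)=\lambda^s$. Put $\lambda_0=\sigma\vee\delta^{2/3}$ and $\lambda_*=\lambda_0\vee\bar\lambda$. Then

$$A(\lambda_*)=\min\Big\{\frac{\epsilon\delta}{\sigma},\ \frac{\delta}{\sqrt\sigma},\ \epsilon\delta^{1/3},\ (\epsilon\delta)^{s/(s+1)},\ \delta^{2s/(2s+1)}\Big\},$$

where the first two terms are infinite at $\sigma=0$.

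**Theorem 3.1 (Lower bound).** For all $n,\sigma,\epsilon,\delta$ there are fits $\hat\eta^\circ$, with scalar $S$ and $X$ and with $\hat F_t$ of the form (1), such that

$$\inf_{\hat\Delta}\ \sup_{\mathcal M_{\rm loc}(\hat\eta^\circ)}\mathbb E|\hat\Delta-\Delta_\tau|\ \gtrsim\ n^{-1/2}+A(\lambda_*).$$

The noise in Theorem 3.1 has scale exactly $\sigma$ and a known law. The dependence on $\sigma$ therefore does not come from enlarging the model.

The construction uses the patients whose prediction lies within order $\lambda$ of the quantile. Their mass is of order $\lambda$, so the two learners can err on them by $\delta/\sqrt\lambda$ and $1\wedge(\epsilon/\sqrt\lambda)$. The product of these errors is $A(\lambda)$. The width $\lambda$ must exceed the noise scale and the regression error, and the resulting bump in $H_t$ must be $s$-smooth. These three requirements give $\lambda_*$.

## 4 Estimation and inference

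### 4.1 Smoothed doubly robust estimator

The doubly robust estimator of $H_t(y)$ is $\hat H_t(y)=n^{-1}\sum_i\psi_t(O_i;y,\hat\eta)$, where

$$\begin{aligned}\psi_t(O;y,\eta)={}&\frac{1\{T=t\}}{e_t(X)}\{F_t(y\mid Z)-m_t(X,y)\}+m_t(X,y)\\&+1\{T'=t\}\,\alpha_t(Z')\big[1\{Y'\le y\}-F_t(y\mid Z')\big].\end{aligned}$$

Fix a bounded kernel $K$ supported on $[-1,1]$, with integral one and vanishing moments of orders $1,\dots,\lceil s\rceil-1$.

**Definition 4.1 (Smoothed doubly robust estimator).** For $b\in[0,1]$, let $\hat H_{t,b}(y)=\int K(v)\hat H_t(y-bv)\,dv$. Let $\hat q_b^t$ be the smallest minimizer over $[-1,1]$ of

$$q\mapsto\int_0^q\{\hat H_{t,b}(y)-\tau\}\,dy,$$

and set $\hat\Delta_b=\hat q_b^1-\hat q_b^0$.

At $b=0$ the objective is, up to a constant, the debiased check loss of LZWG. Thus $\hat\Delta_0$ is their estimator with known $e_t$, one sample split and a bounded search interval. Taking $b>0$ convolves their loss with a kernel.

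### 4.2 Asymptotic properties

**Theorem 4.1 (Rates of convergence).**

(a) For every $\hat\eta$ and every $b\in[0,1]$,

$$\sup_{\mathcal M(\hat\eta)}\mathbb E|\hat\Delta_b-\Delta_\tau|\lesssim n^{-1/2}+b^s+A(b\vee\lambda_0).$$

The choice $b=A(\lambda_*)^{1/s}$ attains the rate $n^{-1/2}+A(\lambda_*)$.

(b) For the unsmoothed estimator and every $s$,

$$\sup_{\mathcal M_{\rm loc}(\hat\eta^\circ)}\mathbb E|\hat\Delta_0-\Delta_\tau|\asymp n^{-1/2}+A(\lambda_0).$$

Theorems 3.1 and 4.1 identify the minimax rate, in the worst case over fits, for both $\mathcal M$ and $\mathcal M_{\rm loc}$. The table shows the rates when $\epsilon=\delta=n^{-1/3}$, errors well inside the usual $n^{-1/4}$ rule.

| Noise level | Minimax rate, $s=2$ | Minimax rate, $s\ge3$ | Unsmoothed estimator, any $s$ |
|---|---|---|---|
| $\sigma\ge n^{-1/6}$ | $n^{-1/2}$ | $n^{-1/2}$ | $n^{-1/2}$ |
| $n^{-2/9}\le\sigma\le n^{-1/6}$ | $n^{-2/3}/\sigma$ | $n^{-1/2}$ | $n^{-2/3}/\sigma$ |
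| $\sigma\le n^{-2/9}$ | $n^{-4/9}$ | $n^{-1/2}$ | $n^{-4/9}$ |

Smoothing changes the rate because it averages out a nuisance bias confined to a short range of outcome values.

The bandwidth $b=n^{-1/(2s)}$ needs no knowledge of $\sigma$, $\epsilon$ or $\delta$, and it gives root-$n$ risk whenever $A(\lambda_*)\lesssim n^{-1/2}$. Indeed, in that case either $\lambda_*=\lambda_0$ or $\lambda_*=\bar\lambda\lesssim b$, and both imply $A(b\vee\lambda_0)\lesssim A(\lambda_*)$.

We turn to efficiency. Let $J_t=H_t'(q_\tau^t)$ and

$$\phi(O)=\frac{\psi_1(O;q_\tau^1,\eta)-\tau}{J_1}-\frac{\psi_0(O;q_\tau^0,\eta)-\tau}{J_0},\qquad V=\mathbb E\phi^2.$$

This is the efficient influence function of LZWG, written for paired samples. The law, the fits and $(\sigma,\epsilon,\delta)$ may now vary with $n$.

**Theorem 4.2 (Efficient estimation).** Let $s>1$ and $\epsilon,\delta\to0$.

(a) Consider a sequence of laws in $\mathcal M(\hat\eta)$ with $\sup_{|y|\le1}\mathbb E\{\hat m_t(X,y)-m_t(X,y)\}^2\to0$. If $b^s+A(b\vee\lambda_0)=o(n^{-1/2})$, then

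$$\sqrt n(\hat\Delta_b-\Delta_\tau)=-\frac1{\sqrt n}\sum_{i=1}^n\phi(O_i)+o_p(1).\tag{2}$$

Such a bandwidth exists whenever $A(\lambda_*)=o(n^{-1/2})$.

(b) If $\sqrt nA(\lambda_*)\not\to0$, then for the fits $\hat\eta^\circ$ no estimator satisfies (2) along every such sequence of laws.

For $\sigma=0$ and $\epsilon=\delta=n^{-a}$, efficient estimation is therefore possible exactly when $a>\min\{3/8,(s+1)/(4s)\}$. The unsmoothed estimator needs $a\ge3/8$ even for root-$n$ risk, however smooth $H_t$ is.

### 4.3 Variance estimation

LZWG estimate $J_t$ by averaging a fitted conditional density, which need not exist here. A finite difference suffices:

$$\hat J_t=\frac{\hat H_{t,b}(\hat q_b^t+n^{-1/4})-\hat H_{t,b}(\hat q_b^t-n^{-1/4})}{2n^{-1/4}}.$$

Let $\hat V$ be the sample variance of $\phi(O_i)$ with $(\hat\eta,\hat q_b^t,\hat J_t)$ in place of $(\eta,q_\tau^t,J_t)$.

**Theorem 4.3 (Confidence interval).** Under the conditions of Theorem 4.2(a), $\hat V-V\to0$ in probability. If also $\liminf V>0$, then $\sqrt{n/\hat V}\,(\hat\Delta_b-\Delta_\tau)$ converges in law to $N(0,1)$, so Wald intervals have asymptotically correct coverage.

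**Remark 4.1.** The loss in Theorem 3.1 is a worst-case statement at a prespecified quantile. By (6) below, $\int|\mathbb E\hat H_t(y)-H_t(y)|\,dy\le\epsilon\delta$. A bias much larger than $\epsilon\delta$ can thus occur only on a small set of outcome values.

## 5 Smoothness classes

We now drop the given fits and allow any method of learning the nuisance functions.

**Assumption 5.1 (Smoothness).** $Z\in[0,1]^d$, and $P_t$ is known and has a Lebesgue density with values in $[1/L,L]$. For all $v\in\mathbb R^d$,

$$\big\|W\{F_t(\cdot\mid z+v),F_t(\cdot\mid z)\}\big\|_{L^2(dz)}\le L|v|^\beta,\qquad\|\nabla_v^p\alpha_t\|_{L^2(dz)}\le L|v|^\gamma.$$

Here $\nabla_v^p$ is the difference of order $p=\lfloor\gamma\rfloor+1$ with step $v$. Each norm is over those $z$ for which all arguments lie in the cube.

These are Besov-type conditions. In model (1), the first reads $\|h_t(\cdot+v)-h_t\|_2\le L|v|^\beta$. Let $\mathcal S$ be the set of laws satisfying Assumptions 2.1–2.3 and 5.1. Define

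$$r(\lambda)=\max\Big\{\Big(\frac\lambda n\Big)^{\frac2{2\beta+d}},\Big(\frac{\lambda^{3/2}}n\Big)^{\frac2{2\beta+2\gamma+d}}\Big\},\qquad B(\lambda)=\frac{\sqrt{\lambda\, r(\lambda)^{-d}}}{n},\qquad B(0)=\infty,$$

$$\vartheta=\max\Big\{\frac{2\beta+6\gamma}{6\gamma+3d},\ \frac{2s(\beta+\gamma)}{(2s-1)(\beta+\gamma)+(s+1)d},\ \frac{4s\beta}{(4s-2)\beta+(2s+1)d}\Big\}.$$

**Theorem 5.1 (Minimax rate).** Let $d\ge2$, $0<\beta\le1$, $\gamma>0$ and $\beta,\gamma<d/2$. Then

$$\inf_{\hat\Delta}\sup_{\mathcal S}\mathbb E|\hat\Delta-\Delta_\tau|\asymp n^{-1/2}+\min\{B(\sigma),n^{-\vartheta}\}.$$

For fixed $\sigma>0$, this is of order $n^{-1/2}$ if and only if $\beta+\gamma\ge d/2$. For $\sigma=0$, it is of order $n^{-1/2}$ if and only if

$$\frac23\beta+\gamma\ge\frac d2\qquad\text{or}\qquad\beta+\gamma\ge\frac{s+1}{2s+1}\,d.$$

At fixed noise we recover the threshold of Robins et al. (2008, 2009). For the ATE with bounded second moments, $\beta+\gamma\ge d/2$ suffices at every noise level (Appendix A.5). For example, take $d=4$, $\beta=\gamma=1$, $s=2$ and $\sigma=0$. The ATE is then estimable at rate $n^{-1/2}$, while the optimal QTE rate is $n^{-4/9}$.

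The optimal estimator matches an external patient to trial patients more finely when that patient's outcome is closer to the point of evaluation. To define it, let $\lambda_n$ be the smallest $\lambda\in(0,1]$ such that

$$\lambda\ge\sigma,\qquad\lambda\ge r(\lambda)^{2\beta/3},\qquad\lambda^s\ge B(\lambda).\tag{3}$$

Choose the integer $k$ with $2^k\lambda_n\in(1/2,1]$. Put $b_j=2^{k-j}\lambda_n$ for $0\le j\le k$, $b_{k+1}=B(\lambda_n)^{1/s}$, and $\ell_j=b_j\vee\lambda_n$. Define the smoothed indicator and its increments by

$$\chi_{y,b}(x)=\int K(v)1\{x\le y-bv\}\,dv,\qquad f_0=\chi_{y,b_0},\qquad f_j=\chi_{y,b_j}-\chi_{y,b_{j-1}}.$$

Partition $[0,1]^d$ into dyadic cubes of side $r_j\in(r(\ell_j)/2,r(\ell_j)]$. Let $\Pi_j$ be the kernel of the $L^2(P_t)$ projection onto functions that are polynomials of coordinate degree less than $p$ on each cube.

**Definition 5.1 (Multiscale estimator).** For $|y|\le1$, let

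$$\tilde H_t(y)=\sum_{j=0}^{k+1}\frac1{n^2}\sum_{i,l=1}^n\frac{1\{T_i=T_l'=t\}}{e_t(X_i)}\,\Pi_j(Z_i,Z_l')\,f_j(Y_l').\tag{4}$$

Set $\tilde q^t=-1+\int_{-1}^11\{\tilde H_t(y)<\tau\}\,dy$ and $\tilde\Delta=\tilde q^1-\tilde q^0$.

The last step is the rearrangement of Chernozhukov, Fernández-Val and Galichon (2010).

## 6 Conclusion

At given mean-square learning errors, a more predictive surrogate can slow the best achievable rate for a long-term QTE. Smoothing the debiased check loss recovers everything that can be recovered in the minimax sense, and inference needs no conditional density.

Theorem 5.1 assumes a known external design and $\beta\le1$, and its estimator uses the parameters of the class. Its lower bound remains valid for an unknown design, but we do not claim that it is sharp there. Higher outcome smoothness, strongly unequal sample sizes and adaptation to $s$ are left open.

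## Appendix A. Proofs

### A.1 Auxiliary results

Since $dP_t\le L\,dQ_t$, the function $\int F_t(\cdot\mid z)\,dP_t$ has a density bounded by $L^2$ on $[-3,3]$.

**Lemma A.1.** Let $\mu$ be a measure of mass at most one, and let $F,\tilde F$ be conditional distribution functions. Suppose that $F$ satisfies Assumption 2.3, that $\int F(\cdot\mid z)\,d\mu$ has a density bounded by $L^2$ on $[-3,3]$, and that $\|W(F,\tilde F)\|_{\mu,2}\le\delta$ for some $\delta>0$. For $|y|\le1$ and $b\in[0,1]$, put

$$u(z)=\int\chi_{y,b}\,d(F-\tilde F)(\cdot\mid z),\qquad\Lambda=\max\{b,\sigma,\delta^{2/3}\}.$$

Then $\|u\|_{\mu,1}\lesssim\delta/\sqrt\Lambda$ and $\|u\|_{\mu,2}\lesssim\delta/\Lambda$.

*Proof.* Since $u$ is bounded, we may assume $\delta\le1$. Given $z$, couple $Y\sim F$ and $\tilde Y\sim\tilde F$ through their quantile functions. Let $\bar\mu$ be the joint measure and $R=|Y-\tilde Y|$, so that $\int R^2d\bar\mu\le\delta^2$.

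Write $u_x=F(x\mid\cdot)-\tilde F(x\mid\cdot)$. The indicators $1\{Y\le x\}$ and $1\{\tilde Y\le x\}$ differ only if $|Y-x|\le R$. Also $u=\int K(v)u_{y-bv}\,dv$, so in the first two cases it suffices to bound $u_x$ for $|x|\le2$.

*Case $\Lambda=\delta^{2/3}$.* For $0<w\le1$,

$$\|u_x\|_1\le\bar\mu(|Y-x|\le w)+\bar\mu(R>w)\le2L^2w+\delta^2/w^2.$$

Take $w=\delta^{2/3}$ and use $\|u_x\|_2^2\le\|u_x\|_1$.

*Case $\Lambda=\sigma$.* Here $R\le W(z)$, the conditional $W_\infty$ distance. Hence

$$|u_x(z)|\le\Pr\{|Y-x|\le W(z)\mid z\}\le2W(z)/\sigma,$$

which gives the $L^2$ bound. Splitting according to whether $W(z)\le w$ gives $\|u_x\|_1\le2L^2w+2\delta^2/(\sigma w)$. Take $w=\delta/\sqrt\sigma\le1$.

*Case $\Lambda=b$.* The function $\chi_{y,b}$ is Lipschitz with constant $\|K\|_\infty/b$, which gives the $L^2$ bound. It is constant on each side of $[y-b,y+b]$, so

$$|\chi_{y,b}(Y)-\chi_{y,b}(\tilde Y)|\lesssim(R/b)1\{|Y-y|\le2b\}+1\{R>b\}.$$

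By the Cauchy–Schwarz and Markov inequalities, $\|u\|_1\lesssim\delta/\sqrt b+\delta^2/b^2\le2\delta/\sqrt b$. ∎

**Lemma A.2.** Let $I$ be a compact interval and $q\in I$. Suppose that $\{H(y)-\tau\}/(y-q)\ge1/L$ on $I\setminus\{q\}$.

(a) Every minimizer $\hat q$ over $I$ of $x\mapsto\int_q^x(\hat H-\tau)$ satisfies $|\hat q-q|\le L\sup_I|\hat H-H|$.

(b) If $\mathbb E\{\hat H(y)-H(y)\}^2\le\varrho^2$ on $I$, then $\tilde q=\min I+\int_I1\{\hat H<\tau\}$ satisfies $\mathbb E|\tilde q-q|\le4L\varrho$.

*Proof.* For (a), let $w=L\sup_I|\hat H-H|$. The integrand is positive to the right of $q+w$ and negative to the left of $q-w$.

For (b), note that $q=\min I+\int_I1\{H<\tau\}$. The two indicators differ at $y$ only if $|\hat H(y)-H(y)|\ge|y-q|/L$. Hence $\mathbb E|\tilde q-q|\le\int_{\mathbb R}\min(1,L^2\varrho^2/x^2)\,dx=4L\varrho$. ∎

We also use two standard facts.

First, let $\mathbb G_n$ be the empirical process. For a class with envelope $E$ and $L^2$ bracketing numbers $N(u)$,

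$$\mathbb E\sup|\mathbb G_nf|\lesssim\int_0^{\|E\|_2}\sqrt{1+\log N(u)}\,du$$

(van der Vaart, 1998, Corollary 19.35). The score $\psi_t(\cdot\,;y,\hat\eta)$ is a signed sum of five bounded terms, each nondecreasing in $y$. Cutting the line according to increments of their means gives $N(u)\lesssim u^{-2}$ for each term. Consequently,

$$\mathbb E\sup_y|\hat H_t(y)-\mathbb E\hat H_t(y)|\lesssim n^{-1/2}.\tag{5}$$

Second, we use Le Cam's bound. Suppose that $\Delta_\tau$ is constant under each of two priors and that the two values differ by $x$. If the mixture laws of the data are within total variation $1/2$, then the minimax risk is at least $x/8$.

In the lower bounds, $T$ and $T'$ are fair coins independent of the covariates. Each constructed law meets the identifying conditions: draw $S(t)$ given $X$, then $Y(t)$ from $F_t$, and assign treatment independently. We put $D=6/\min(\tau,1-\tau)$ and let $\kappa>0$ be a small constant. We fix a smooth $\zeta:\mathbb R\to[0,1]$ that equals one on $[-2,2]$, is supported on $[-3,3]$, and has $|\zeta'|\le2$.

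### A.2 Proof of Theorem 3.1

Let $\nu_0$ be the uniform law of $(S,X)$ on $[-\tau D,(1-\tau)D]\times[0,1]$. The fits $\hat\eta^\circ$ are as follows: $\hat F_t(\cdot\mid Z)$ is the conditional law of $S+\sigma U$, $\hat\alpha_t=2$, and $\hat m_t(x,y)=\int\hat F_t(y\mid z)\,d\nu_0$.

*Construction.* For $\lambda\in[\lambda_0,1]$, put

$$a=\kappa\delta/\sqrt\lambda\le\kappa\lambda,\qquad c=\kappa\min(1,\epsilon/\sqrt\lambda),\qquad\text{so that }ac=\kappa^2A(\lambda).$$

Split $[0,1]$ into $M$ equal blocks. Given signs $\xi_1,\dots,\xi_M$, let $\omega(x)$ equal $\xi_j$ on the first half of block $j$ and $-\xi_j$ on the second half.

The maps $\Gamma_{\pm1}(y)=y\pm a\zeta(y/\lambda)$ are increasing bijections that fix every point outside $(-3\lambda,3\lambda)$. In model (1), take

$$h_0(Z)=S,\qquad h_1(Z)=\Gamma_{\omega(X)}^{-1}(S).$$

Then $|h_1-S|\le a1\{|S|\le3\lambda\}$. Let $\nu_{\pm c}$ have density $1\pm c\,\omega(X)1\{|S|\le3\lambda\}$ with respect to $\nu_0$.

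For $|y|\le3\lambda$,

$$\nu_{\pm c}(h_1\le y)=\tau-\frac{3\lambda}D+\frac12\sum_{\xi\in\{-1,1\}}(1\pm c\xi)\frac{\Gamma_\xi(y)+3\lambda}D=\tau+\frac{y\pm ac\,\zeta(y/\lambda)}D.$$

The last expression is also correct for $3\lambda<|y|\le6$. Adding the noise gives, for $|y|\le3$,

$$\int F_t(y\mid z)\,d\nu_{\pm c}=\tau+\frac1D\Big\{y\pm t\,ac\,\mathbb E\zeta\Big(\frac{y-\sigma U}\lambda\Big)\Big\}.\tag{$*$}$$

This function has slope between $1/(2D)$ and $2/D$. Since $\sigma\le\lambda$, the expectation equals one for $|y|\le\lambda$. The function therefore crosses $\tau$ at $\mp t\,ac$.

*Membership.* Take $\lambda=\lambda_*$. In both arms, let $Z'\sim\nu_0$ and $Z\sim\nu_{\pm c}$. The two squared learning errors are at most constant multiples of $a^2\lambda=\kappa^2\delta^2$ and $c^2\lambda\le\kappa^2\epsilon^2$. The perturbation in $(*)$ has Hölder norm of order at most $ac\lambda^{-s}\le\kappa^2$. All these laws thus lie in $\mathcal M_{\rm loc}(\hat\eta^\circ)$, and $\Delta_\tau=\mp ac$.

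*Testing.* Give the signs the uniform prior. Under every law, the block labels of the $2n$ observations are independent and uniform. Given distinct labels, each observation depends on its own sign. Averaging over that sign removes the perturbation from a trial observation, and the external observations do not depend on the choice of $\pm$.

The two mixtures therefore agree on the event that the labels are distinct. Their total variation distance is at most $2n^2/M$. Taking $M\ge4n^2$ gives the lower bound $A(\lambda_*)$.

*The term $n^{-1/2}$.* Start from the law with $a=c=0$. In arm 1 of both samples, give $\tau+S/D$ the density $1+\kappa n^{-1/2}(2u-1)$ on $[0,1]$. The fits $\hat F_t$ and $\hat\alpha_t$ remain exact, and $H_1$ is a quadratic polynomial on $[-3,3]$. We have $|H_1(0)-\tau|\asymp\kappa n^{-1/2}$, so the quantile moves by that order. The Kullback–Leibler divergence of the data is $O(\kappa^2)$, and Le Cam's bound applies. ∎

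### A.3 Proof of Theorem 4.1

(a) The terms in $\hat m_t$ have total mean zero because $e_t$ is known. Hence

$$\mathbb E\hat H_t(y)-H_t(y)=\int(\hat\alpha_t-\alpha_t)\{F_t(y\mid z)-\hat F_t(y\mid z)\}\,dP_t.\tag{6}$$

After smoothing, the right side becomes $\int(\hat\alpha_t-\alpha_t)u\,dP_t$, with $u$ as in Lemma A.1. Its absolute value is at most

$$\min\{L\|u\|_1,\ \epsilon\|u\|_2\}\lesssim A(b\vee\lambda_0).$$

By Taylor's theorem, smoothing changes $H_t$ by $O(b^s)$ on $[-1,1]$. Together with (5), this gives

$$\mathbb E\sup_{|y|\le1}|\hat H_{t,b}(y)-H_t(y)|\lesssim n^{-1/2}+b^s+A(b\vee\lambda_0).\tag{7}$$

Lemma A.2(a) yields the risk bound. For $b=A(\lambda_*)^{1/s}$, we have $b=\bar\lambda$ if $\bar\lambda\ge\lambda_0$, and $b\le\lambda_0$ otherwise. In both cases $b\vee\lambda_0=\lambda_*$.

(b) The upper bound is part (a). For the lower bound, use the construction of A.2 with $\lambda=\lambda_0$, but let $Z\sim\nu_0$ and $Z'\sim\nu_c$. The learning errors are bounded as before. Formula $(*)$ with $c=0$ shows that $H_t(y)=\tau+y/D$ on $[-3,3]$. Thus Assumption 2.2 holds for every $s$, and $\Delta_\tau=0$.

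Since $\hat F_t=F_0$ and $\hat\alpha_t=2$, we have $\mathbb E\hat H_t(y)=\int F_t(y\mid z)\,d\nu_c$ on $[-3,3]$. This crosses $\tau$ at $-t\,ac$. Apply Lemma A.2(a) with $H=\mathbb E\hat H_t$ and use (5) to get $\mathbb E|\hat\Delta_0+ac|\lesssim n^{-1/2}$.

The maximal risk is therefore at least $\kappa^2A(\lambda_0)-Cn^{-1/2}$. By Theorem 3.1 it is also at least a constant times $n^{-1/2}$. A suitable convex combination of these two bounds proves the claim. ∎

### A.4 Proofs of Theorems 4.2 and 4.3

*Theorem 4.2(a).* Fix $t$ and write $q=q_\tau^t$. Let $\hat f_x$ be one of the five monotone terms of $\psi_t(\cdot\,;x,\hat\eta)$, and let $f_x$ be its true counterpart.

Lemma A.1 with $b=0$ gives $\|\hat F_t(x\mid\cdot)-F_t(x\mid\cdot)\|_{P_t,2}\lesssim\delta^{1/3}$. Hence $\sup_{|x|\le1}\|\hat f_x-f_x\|_2\to0$. Monotonicity and the marginal density bound give $\|f_x-f_q\|_2^2\lesssim|x-q|$. For any $w_n\to0$,

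$$\sup_{|x-q|\le w_n}|\hat f_x-f_q|\le|\hat f_{q+w_n}-f_q|+|\hat f_{q-w_n}-f_q|,\tag{8}$$

and the right side tends to zero in $L^2$. The maximal inequality then gives

$$\sup_{|x-q|\le w_n}\big|\mathbb G_n\{\psi_t(\cdot\,;x,\hat\eta)-\psi_t(\cdot\,;q,\eta)\}\big|=o_p(1).$$

Put $\bar\psi=n^{-1}\sum_i\psi_t(O_i;q,\eta)-\tau$. We have $b\to0$, the bias of $\hat H_{t,b}$ is $o(n^{-1/2})$, and $H_t'$ is uniformly Hölder. So for each fixed $C$,

$$\hat H_{t,b}(y)=\tau+\bar\psi+J_t(y-q)+o_p(n^{-1/2})$$

uniformly on $I_n=[q-Cn^{-1/2},q+Cn^{-1/2}]$.

For large $C$, both $\hat q_b^t$ and $q-\bar\psi/J_t$ lie in $I_n$ with probability arbitrarily close to one, by (7), Lemma A.2(a) and Chebyshev's inequality. Apply Lemma A.2(a) on $I_n$ to the linear function above. This gives $\hat q_b^t=q-\bar\psi/J_t+o_p(n^{-1/2})$, which proves (2).

*Theorem 4.2(b).* Use the two mixtures of A.2 with $M=n^3$, so that their total variation distance tends to zero. Their components satisfy the condition on $\hat m_t$, because $|\hat m_t-m_t|\lesssim a+c\lambda\le\delta^{2/3}+\epsilon$. Along a subsequence, $\sqrt n\,ac\ge x_0>0$.

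An expansion that holds along every sequence holds uniformly over these components. The variable $\phi$ is centered and uniformly bounded. The central limit theorem, or Chebyshev's inequality when $V\to0$, therefore gives a constant $c_0>0$ with the following property. For large $n$ in the subsequence, the estimator has the sign of $\Delta_\tau$ with probability at least $1/2+c_0$ under every component. The signs of $\Delta_\tau$ are opposite under the two mixtures, which is a contradiction.

*Theorem 4.3.* By (7), replacing $\hat H_{t,b}$ by $H_t$ changes $\hat J_t$ by $O_p(n^{-1/4})$. Since $H_t'$ is uniformly Hölder, $\hat J_t-J_t=o_p(1)$.

By (8) with $w_n=n^{-1/4}$ and Markov's inequality, the empirical mean squared difference between the estimated and true scores is $o_p(1)$. The scores are bounded, so $\hat V-V=o_p(1)$. The limit law follows from (2) and Lindeberg's theorem. ∎

### A.5 Proof of Theorem 5.1

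*Step 1: the rate.* The definition of $r(\lambda)$ gives

$$B(\lambda)=\min\Big\{\frac{r(\lambda)^\beta}{\sqrt\lambda},\frac{r(\lambda)^{\beta+\gamma}}\lambda\Big\}=\min\Big\{\big(n^{2\beta}\lambda^{d/2-\beta}\big)^{-\frac1{2\beta+d}},\ \big(n^{2\beta+2\gamma}\lambda^{d-\beta-\gamma}\big)^{-\frac1{2\beta+2\gamma+d}}\Big\}.\tag{9}$$

Both powers of $\lambda$ in the last expression are negative, so $B(2\lambda)\le c_1B(\lambda)$ for some $c_1<1$. Each condition in (3) is a lower bound on $\lambda$ that holds at $\lambda=1$. At least one of them is an equality at $\lambda_n$.

Put $\gamma'=\gamma\vee(\beta/3)$. The second condition in (3) is an equality at $\lambda=n^{-4\beta/(6\gamma'+3d)}$, where $B=n^{-(2\beta+6\gamma')/(6\gamma'+3d)}$. This exponent increases in $\gamma'$, and at $\gamma'=\beta/3$ it is at most the third entry of $\vartheta$. Solving $\lambda^s=B(\lambda)$ gives the larger of the second and third entries. Hence

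$$B(\lambda_n)=\min\{B(\sigma),n^{-\vartheta}\}.$$

For fixed $\sigma>0$ we have $\lambda_n=\sigma$ for large $n$. The two root-$n$ criteria now follow by comparing exponents with $1/2$, using $\beta<d/2$.

*Step 2: upper bound.* Fix $|y|\le1$. Norms and inner products refer to $P_t$. Equivalence of norms on polynomials gives $|\Pi_j(z,z')|\lesssim r_j^{-d}$, and $\Pi_j$ vanishes unless $z$ and $z'$ share a cube. Thus $\|\Pi_j\alpha_t\|_\infty\lesssim1$.

We use the following approximation theorem (DeVore and Popov, 1988). The $L^2$ distance from $f$ to the piecewise polynomials of coordinate degree less than $p$, on the dyadic grid of side $r$, is at most $C\sup_{|v|\le r}\|\nabla_v^pf\|_2$. It gives $\|\alpha_t-\Pi_j\alpha_t\|_2\lesssim r_j^\gamma$.

Let $U_j$ be the $j$th term of (4), and let $\mu_j(z)=\int f_j\,dF_t(\cdot\mid z)$. Then $\mathbb EU_j=\langle\alpha_t,\Pi_j\mu_j\rangle$. For $j\ge1$, $f_j$ is bounded and supported within distance $b_{j-1}\le2\ell_j$ of $y$. Hence $\mathbb E[1\{T'=t\}f_j(Y')^2]\lesssim\ell_j$. This also holds for $j=0$, since $\ell_0>1/2$.

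The Hoeffding decomposition of a two-sample U-statistic now gives

$$\operatorname{Var}U_j\lesssim\frac{\|\Pi_j\mu_j\|_2^2+\ell_j\|\Pi_j\alpha_t\|_\infty^2}n+\frac{\ell_jr_j^{-d}}{n^2}\lesssim\frac{\ell_j}n+B(\ell_j)^2.$$

For the bias, let $\bar\mu_j$ be the Lebesgue average of $\mu_j$ on each cube. Orthogonality gives

$$\langle\alpha_t,\mu_j\rangle-\mathbb EU_j=\langle\alpha_t-\Pi_j\alpha_t,\ \mu_j-\bar\mu_j\rangle.$$

Apply Lemma A.1 on pairs $(z,z')$, where $z\sim P_t$ and $z'$ is uniform on the cube containing $z$. Take $F=F_t(\cdot\mid z)$ and $\tilde F=F_t(\cdot\mid z')$. Integrating Assumption 5.1 over $v=z'-z$ shows that the lemma applies with $\delta=Cr(\ell_j)^\beta$ for some $C\ge1$.

For $j\le k$, every smoothed indicator in $f_j$ has bandwidth at least $\ell_j$, so $\Lambda\ge\ell_j$. For $j=k+1$, either $b_{k+1}=\lambda_n$ and $f_j=0$, or one of the first two conditions in (3) is an equality and again $\Lambda\ge\ell_j$. Jensen's inequality then gives

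$$\|\mu_j-\bar\mu_j\|_1\lesssim r(\ell_j)^\beta/\sqrt{\ell_j},\qquad\|\mu_j-\bar\mu_j\|_2\lesssim r(\ell_j)^\beta/\ell_j.$$

By Hölder's inequality and (9), the bias of $U_j$ is $O(B(\ell_j))$.

The functions $f_j$ telescope, so $\sum_j\langle\alpha_t,\mu_j\rangle=H_t(y)+O(b_{k+1}^s)$. The sums of $\sqrt{\ell_j/n}$ and of $B(\ell_j)$ are dominated by geometric series. The root-mean-square error of $\tilde H_t(y)$ is therefore $O(n^{-1/2}+B(\lambda_n))$. Lemma A.2(b) completes the upper bound.

For the ATE comparison in Section 5, use a single term with $f(x)=x$ and cubes of side $r\asymp n^{-1/d}$. With bounded second moments, the same variance and bias formulas give variance $O(1/n)$ and bias $O(r^{\beta+\gamma})$.

*Step 3: construction for the lower bound.* Put $\lambda=\lambda_n$, and choose a dyadic $r\in(r(\lambda)/2,r(\lambda)]$. Let

$$a=\kappa r^\beta/\sqrt\lambda,\qquad c=\kappa\min(1,r^\gamma/\sqrt\lambda).$$

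By (3) and (9), $a\le\kappa\lambda$, $ac\asymp\kappa^2B(\lambda)$, and $ac\le\kappa^2B(\lambda)\le\kappa^2\lambda^s$.

Let $h(z)=D(z_1-\tau)$, where $z_1$ is a surrogate coordinate. Since $\beta\le1$, we have $r/\lambda\le r(1)^{1/3}\to0$. For large $n$, the slab $\{|h|\le\lambda\}$ therefore contains $M\asymp\lambda r^{-d}$ grid cubes.

Fix a nonzero $g\in C_c^\infty((0,1)^d)$ with $|g|\le1$ and $\int g\,dz_2\cdots dz_d=0$ for every $z_1$. Let $g_j$ be its rescaled copy on cube $j$, and put $\omega=\sum_j\xi_jg_j$ for signs $\xi_j$.

In both arms, let $Z'$ be uniform and let $Z$ have density $1+c\omega$. In arm $t$, let $Y'=h(Z')+\lambda N$, where

$$\Pr(N\le x\mid Z'=z,T'=t)=\frac{x+3}6+t\,\frac a\lambda\,\omega(z)\zeta(x),\qquad|x|\le3.$$

The conditional density of $N$ lies in $[1/12,1/4]$ on $[-3,3]$. This gives Assumption 2.3, and also

$$W_\infty\{F_t(\cdot\mid z),F_t(\cdot\mid z')\}\le D|z-z'|+12a|\omega(z)-\omega(z')|.$$

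For each fixed order $m$, $\|\nabla_v^m\omega\|_2\lesssim\sqrt\lambda\min(1,|v|/r)^m$. Taking $m=1$ and $m=p$ verifies Assumption 5.1.

In $H_t$, the terms linear in $\omega$ integrate to zero. For $|y|\le3$,

$$H_t(y)=\tau+\frac yD+t\,\frac{ac}\lambda\int\omega(z)^2\,\zeta\Big(\frac{y-h(z)}\lambda\Big)\,dz.$$

We have $\int\omega^2\asymp\lambda$. The last term thus has Hölder norm $O(ac\lambda^{-s})=O(\kappa^2)$, so Assumption 2.2 holds. For $|y|\le\lambda$, the factor $\zeta$ equals one on the support of $\omega$. Hence

$$\Delta_\tau=-D\,\frac{ac}\lambda\int\omega^2.$$

This value does not depend on the signs and has magnitude of order $\kappa^2B(\lambda)$. Setting either $a$ or $c$ to zero gives laws in $\mathcal S$ with $\Delta_\tau=0$.

*Step 4: testing.* Relative to the law with $a=c=0$, one observation from either sample has likelihood ratio $1+\sum_j\xi_jl_j$. Within each sample, the $l_j$ are centered and have disjoint supports and equal norms. The quantity $n\|l_j\|_2^2$ is of order $nc^2r^d$ in the trial and $n(a/\lambda)^2r^d$ in the external sample.

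Call the larger of these two values $v_1$ and the smaller $v_2$, and label the samples 1 and 2 accordingly. The alternative is the uniform mixture over signs. The null is the same mixture with the perturbation of sample 2 set to zero. Sample 1 has the same law under both.

Given sample 1, the signs are independent, with posterior means $\bar\xi_j$. Pinsker's inequality bounds $\sum_j\mathbb E\bar\xi_j^2$ by twice the mutual information between the signs and sample 1. That information is at most the average divergence from the unperturbed law, which is at most $Mv_1$.

Let $\xi$ and $\xi'$ be independent posterior draws. The conditional chi-square divergence of sample 2 from its null law satisfies

$$1+\chi^2=\mathbb E\Big(1+\frac{v_2}n\sum_j\xi_j\xi_j'\Big)^n\le\prod_j\big(\cosh v_2+\bar\xi_j^2\sinh v_2\big)\le\exp\Big(\frac{Mv_2^2}2+v_2\sum_j\bar\xi_j^2\Big).$$

The Kullback–Leibler divergence between the two mixtures is therefore at most

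$$\mathbb E\log(1+\chi^2)\le3Mv_1v_2\lesssim\frac{n^2r^d(ac)^2}\lambda\le\kappa^4.$$

Le Cam's bound gives risk of order at least $B(\lambda_n)$ for all large $n$, uniformly in $\sigma$.

Finally, start from $a=c=0$ and give $z_1$ the density $1+\kappa n^{-1/2}(2z_1-1)$ in arm 1 of the trial. This law lies in $\mathcal S$, and as in A.2 it yields the lower bound $n^{-1/2}$. Since $B(\lambda_n)\le1$, that bound also covers the remaining finitely many $n$. ∎
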